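\documentclass{article}
\title{A Sharp Dimension-Free Structure Theorem for Generalized Quasiconvex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent \textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\maketitle

\begin{abstract}
\noindent
We show that $e$-quasiconvexity, a condition on pairs of points, controls all convex combinations independently of the dimension. If $f$ is $e$-quasiconvex on a normed space with $e(x,y)=\varepsilon\|x-y\|$, then
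$$f(z)\le\max_{i}\big\{f(x_i)+(3+2\sqrt2)\,e(x_i,z)\big\},\quad\forall~z\in\co\{x_1,\dots,x_m\},$$
and the constant $3+2\sqrt2$ is best possible. Consequently, $f(x)=F(x,x)$ for a bifunction $F$ that is quasiconvex in one variable and Lipschitz in the other. No regularity or boundedness is assumed. For errors given by a concave modulus, a dimension-free estimate holds if and only if the modulus satisfies Dini's condition. In contrast, the decomposition into a quasiconvex and a Lipschitz summand already fails in the plane, even for $e$-convex functions. As applications, we obtain a Ky Fan inequality, Nash equilibria with switching costs, and the solvability of a nonsmooth KKT system.
\end{abstract}

\section{Introduction}

Quasiconvexity is defined by an inequality along segments, but it is mostly used through arbitrary convex combinations: a point never lies in the convex hull of the points where the function is smaller. Separation of sublevel sets \cite{GP}, Ky Fan's inequality \cite{Fan} and the existence of equilibria \cite{Debreu,GM} all rest on this fact. For quasiconvex functions, passing from two points to many is a trivial induction.

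Huang and Fang \cite{HF} introduced the much larger class of {\it $e$-quasiconvex} functions, which may violate the inequality on the segment $[x,y]$ by an amount $t(1-t)e(x,y)$. Already for errors $e(x,y)=\varepsilon\|x-y\|$, the class contains the quasiconvex functions, the Lipschitz functions and the $\varepsilon$-convex functions of Jofr\'e, Luc and Th\'era \cite{JLT}. Alizadeh and Lara \cite{AL} proved existence results and sufficient KKT conditions for $e$-quasiconvex functions, and Dey and Reich \cite{DR} studied the quadratic error. Their arguments work along segments. To go further one must handle many points, and then the errors accumulate. This leads to a basic question: {\it how far is an $e$-quasiconvex function from a quasiconvex one?}

The closest earlier results belong to stability theory. Hyers and Ulam \cite{HU} proved that a function on $\R^n$ which is convex up to a constant error is uniformly close to a convex function. The bound depends on $n$, and the statement fails in infinite dimensions \cite{CP}. Nikodem \cite{Nik} proved the quasiconvex analogue, with a constant of order $\log n$. For $e(x,y)=\varepsilon\|x-y\|$, it gives a distance of order $\varepsilon D\log n$ on a set of diameter $D$, and no information on unbounded sets or in infinite dimensions. On the real line, P\'ales \cite{Pales} showed that every $\varepsilon$-convex function is the sum of a convex and a Lipschitz function. In higher dimensions, $\varepsilon$-convex functions can be handled through a subgradient inequality \cite{JLT}. Its $e$-quasiconvex counterpart \cite[Theorem 3.6]{HF}, however, says nothing at points where $\|\nabla f\|\le\varepsilon$.

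We answer the question globally and in every normed space. Our main result (Theorem \ref{th:main}) is the Jensen-type inequality
\begin{equation}\label{intro}
 f(z)\le\max_{1\le i\le m}\Big\{f(x_i)+(3+2\sqrt2)\int_0^{\|x_i-z\|}\frac{\omega(s)}{s}\,ds\Big\},
\end{equation}
valid for all $z\in\co\{x_1,\dots,x_m\}$ when $e(x,y)=\omega(\|x-y\|)$ with $\omega$ concave and nondecreasing. Each point is charged only for its own distance to $z$, and neither $m$ nor the dimension appears. It follows that $f$ is the diagonal of a bifunction that is quasiconvex in one variable and uniformly continuous in the other (Theorem \ref{th:structure}).

The result is optimal in three respects. The constant $3+2\sqrt2$ cannot be lowered. The integral in \eqref{intro} has the right order in every infinite-dimensional space, and no dimension-free estimate exists when it diverges. Finally, the diagonal cannot be replaced by a sum; in particular, the theorem of P\'ales does not extend to the plane. A variant of the last example shows that a maximal premonotone operator need not contain a maximal monotone one.

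Section \ref{sec:02} fixes the notation. Section \ref{sec:03} contains the proof of \eqref{intro} and the structure theorem, and Section \ref{sec:04} contains the optimality results. In Section \ref{sec:05}, we apply \eqref{intro} to equilibrium problems and KKT systems.

\section{Preliminaries and Basic Definitions}\label{sec:02}

Throughout, $X$ is a real normed space with dual $X^*$, and $\co A$ is the convex hull of $A\subseteq X$. Functions $f:X\to\R\cup\{+\infty\}$ are proper, and $\dom f:=\{x: f(x)<+\infty\}$. A function given on a convex set is extended by $+\infty$. We fix the constants
\begin{equation}\label{constants}
 \nu:=1+\sqrt2,\qquad\kappa:=\nu^2=2\nu+1=3+2\sqrt2 .
\end{equation}

\subsection{Generalized Convexity}

An {\it error bifunction} is a nonnegative symmetric function $e$ on $X\times X$. We only use finite-valued ones.

\begin{definition}{\rm(\cite[Definition 3.1]{HF}, see also \cite{AL})}
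 A function $f$ is $e$-quasiconvex if, for all $x,y\in X$ and $t\in\,]0,1[$,
 \begin{equation}\label{eqcx}
  f((1-t)x+ty)\le\max\{f(x),f(y)\}+t(1-t)e(x,y).
 \end{equation}
 It is $e$-convex if the same holds with $(1-t)f(x)+tf(y)$ in place of the maximum.
\end{definition}

The domain of such a function is convex, and $e\equiv0$ gives quasiconvexity. The sum of a convex and an $L$-Lipschitz function is $e$-convex with $e(x,y)=2L\|x-y\|$, and both notions are preserved by pointwise suprema. The {\it quasiconvex envelope} of $f$ is
$$f^{\rm qc}(x):=\inf\Big\{\max_{1\le i\le m}f(x_i):~m\in\mathbb N,~x\in\co\{x_1,\dots,x_m\}\Big\}.$$
Its strict sublevel sets are the convex hulls of those of $f$, so it is quasiconvex (it may take the value $-\infty$).

\subsection{Error Moduli}

A {\it modulus} is a nondecreasing function $\omega:[0,+\infty[\,\to[0,+\infty[$ such that $\omega(s)/s$ is nonincreasing for $s>0$. Every nonnegative, nondecreasing, concave function is a modulus. We set
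$$e_\omega(x,y):=\omega(\|x-y\|),\qquad\Omega(r):=\int_0^r\frac{\omega(s)}{s}\,ds,$$
and call $\omega$ a {\it Dini modulus} if $\Omega$ is finite. Then $\Omega$ is continuous, nondecreasing and concave with $\Omega(0)=0$, hence subadditive. If $\omega(s)=\varepsilon s^a$ with $0<a\le1$, then $\Omega=\omega/a$. In particular, $\Omega=\omega$ in the linear case.

\begin{remark}
 The linear case already covers the errors that are common in the literature on $\R^n$.
 \begin{itemize}
  \item[$(i)$] The existence theorem of \cite{AL} assumes that $e$ is upper semicontinuous and positively homogeneous. If such an $e$ depends only on $x-y$, then $e(x,y)\le\varepsilon\|x-y\|$ for some $\varepsilon$.
  \item[$(ii)$] The first-order characterization in \cite{HF} assumes that $e$ is convex in each variable and vanishes on the diagonal. Separately convex finite functions are Lipschitz on bounded sets, so $e(x,y)\le\varepsilon\|x-y\|$ on each bounded set. The bound is global if $e$ is also positively homogeneous.
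  \item[$(iii)$] On a domain of diameter $D$, the error $\frac\rho2\|x-y\|^2$ of \cite{DR} is at most $\frac{\rho D}2\|x-y\|$.
 \end{itemize}
\end{remark}

\section{The Structure of Generalized Quasiconvex Functions}\label{sec:03}

To estimate $f(z)$, we write $z$ as a convex combination of two points, split these in turn, and continue until only the $x_i$ are left. The errors along any branch that ends at $x_i$ must be controlled by $\|x_i-z\|$, even when all the other points are much farther away. We eliminate one point at each step, as in the splitting method of Deville and Till\'e \cite{DT} and in pipage rounding \cite{AS}. Unlike those methods, we also divide the untreated points unevenly between the two branches. The division is chosen so as to equalize a potential, in the spirit of Burkholder's method for martingale inequalities \cite{Bur}.

The following lemma accounts for one splitting.

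\begin{lemma}\label{lem:split}
 Let $\omega$ be a Dini modulus, $f$ be $e_\omega$-quasiconvex, and $q=(1-t)q'+tq''$ with $t\in\,]0,1[$. Suppose that $U\ge0$, $V>0$ and $D>0$ satisfy
 $$\max\{f(q'),f(q'')\}\le-\kappa\Omega(V),\quad D\ge\max\{V,\|q'-q''\|\},\quad tD\le\kappa(V-U).$$
 Then $f(q)\le-\kappa\Omega(U)$.
\end{lemma}

\begin{proof}
 The last condition forces $U<V$. Since $\omega$ is nondecreasing and $\omega(s)/s$ is nonincreasing,
 $$t(1-t)\,\omega(\|q'-q''\|)\le tD\,\frac{\omega(D)}{D}\le\kappa(V-U)\frac{\omega(V)}{V}\le\kappa\big(\Omega(V)-\Omega(U)\big).$$
 The conclusion follows from \eqref{eqcx}.
\end{proof}

Our main result is the following.

\begin{theorem}\label{th:main}
 Let $X$ be a normed space, $\omega$ be a Dini modulus, and $f:X\to\R\cup\{+\infty\}$ be $e_\omega$-quasiconvex. Then, for all $x_1,\dots,x_m\in X$ and all $z\in\co\{x_1,\dots,x_m\}$,
 \begin{equation}\label{jensen}
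  f(z)\le\max_{1\le i\le m}\big\{f(x_i)+\kappa\,\Omega(\|x_i-z\|)\big\}.
 \end{equation}
\end{theorem}

\begin{proof}
 After translating and discarding the points of zero weight, we have $z=0=\sum_iw_ix_i$ with $w_i>0$ and $\sum_iw_i=1$. There is nothing to prove if some $x_i$ is zero or lies outside $\dom f$. We may thus order the points so that $r_i:=\|x_i\|$ satisfies $0<r_1\le\dots\le r_m$. Subtracting the right-hand side of \eqref{jensen} from $f$, we may assume that
 \begin{equation}\label{vertices}
  f(x_i)\le-\kappa\Omega(r_i),\quad\forall~i,
 \end{equation}
 and we have to show that $f(0)\le0$. For $1\le i\le m$, set
 $$T_i:=\sum_{j>i}w_jx_j,\qquad W_i:=\sum_{j>i}w_j,\qquad s_i:=\sum_{j\le i}w_jr_j .$$
 Since $T_i=-\sum_{j\le i}w_jx_j$, we have
 \begin{equation}\label{tail}
  \|T_i\|\le s_i .
 \end{equation}
 An {\it $i$-state} is a triple $(k,\alpha,\theta)$ with $k\in\{1,\dots,i\}$, $\alpha>0$, $\theta\ge0$ and $\alpha+\theta W_i=1$. Its {\it point} and its {\it potential} are
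 $$q:=\alpha x_k+\theta T_i,\qquad U:=\alpha r_k-\frac{\theta s_i}{\nu}.$$
 Note that $U\le\alpha r_k\le r_k$. We prove by downward induction on $i$ that
 \begin{equation}\label{claim}
  f(q)\le-\kappa\Omega(U)\quad\text{for every $i$-state with }U\ge0 .
 \end{equation}
 This suffices, because the $1$-state $(1,w_1,1)$ has point $0$ and potential $(1-1/\nu)w_1r_1>0$.

 If $i=m$ or $\theta=0$, then $q=x_k$, and \eqref{claim} follows from \eqref{vertices} and $U\le r_k$. Now assume \eqref{claim} for some $i\ge2$. Let $(k,\alpha,\theta)$ be an $(i-1)$-state with $\theta>0$, point $q$ and potential $U\ge0$. For $\lambda\in[0,1]$, put
 $$t:=\theta(w_i+\lambda W_i),\qquad\text{so that}\qquad1-t=\alpha+(1-\lambda)\theta W_i .$$
 Then $t\in\,]0,1[$, and
 $$(k,\alpha',\theta'):=\Big(k,\frac{\alpha}{1-t},\frac{(1-\lambda)\theta}{1-t}\Big),\qquad(i,\alpha'',\theta''):=\Big(i,\frac{\theta w_i}{t},\frac{\lambda\theta}{t}\Big)$$
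 are $i$-states. Denote their points by $q',q''$ and their potentials by $U',U''$. From $T_{i-1}=w_ix_i+T_i$, $s_i=s_{i-1}+w_ir_i$ and $1-1/\nu=(1+\nu)/\kappa$, we obtain
 \begin{equation}\label{average}
  (1-t)q'+tq''=q,\qquad(1-t)U'+tU''=U+\frac{1+\nu}{\kappa}\,\theta w_ir_i .
 \end{equation}
 Both $U'$ and $U''$ are continuous in $\lambda$, and $U''=r_i\ge r_k\ge U'$ for $\lambda=0$. Hence one of the following cases occurs.
 \begin{itemize}
  \item[$(i)$] {\it $U'=U''$ for some $\lambda$.} Fix this $\lambda$ and call the common value $V$. By \eqref{average}, $V>U\ge0$. Put $P':=\alpha'r_k$ and $P'':=\alpha''r_i$. The equality $U'=U''$ reads
  $$(\theta''-\theta')s_i=\nu(P''-P').$$
  We claim that $P''\ge P'$. Otherwise $\theta''<\theta'$, so that $\alpha''=1-\theta''W_i\ge\alpha'$, and $r_i\ge r_k$ gives $P''\ge P'$, a contradiction. Therefore, by \eqref{tail} and $\nu\ge1$,
  $$\|q'-q''\|\le P'+P''+\nu(P''-P')\le(1+\nu)P''=:D .$$
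  Moreover, $D\ge P''\ge U''=V$, and $tD=(1+\nu)\theta w_ir_i=\kappa(V-U)$ by \eqref{average}.

  \item[$(ii)$] {\it $U''>U'$ for $\lambda=1$.} Take $\lambda=1$. Then $t=1-\alpha$, $q'=x_k$, $U'=r_k$ and $tq''=\theta T_{i-1}$. Put $V:=r_k$ and $D:=r_k+\theta s_{i-1}/t$. By \eqref{tail}, $D\ge\max\{V,\|q'-q''\|\}$, and
  $$tD=tr_k+\theta s_{i-1}\le\kappa tr_k+\nu\theta s_{i-1}=\kappa(V-U).$$
 \end{itemize}
 In both cases $U',U''\ge V>0$, so the induction hypothesis gives $f(q')\le-\kappa\Omega(V)$ and $f(q'')\le-\kappa\Omega(V)$. Lemma \ref{lem:split} yields $f(q)\le-\kappa\Omega(U)$, which completes the induction.
\end{proof}

We can now compare $e$-quasiconvex functions with quasiconvex ones.

\begin{theorem}\label{th:structure}
 Under the assumptions of Theorem \ref{th:main}, there is a bifunction $F:\dom f\times X\to\R$ such that, for all $x\in\dom f$ and $z,z'\in X$,
 \begin{itemize}
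  \item[$(a)$] $F(\cdot,z)$ is quasiconvex;
  \item[$(b)$] $|F(x,z)-F(x,z')|\le\kappa\,\Omega(\|z-z'\|)$;
  \item[$(c)$] $f(x)=F(x,x)$.
 \end{itemize}
 In particular, for every $z\in X$ there is a quasiconvex function $g_z$ with
 \begin{equation}\label{calm}
  |f(x)-g_z(x)|\le\kappa\,\Omega(\|x-z\|),\quad\forall~x\in\dom f .
 \end{equation}
 If $\dom f$ has finite diameter $D$, then $0\le f-f^{\rm qc}\le\kappa\,\Omega(D)$ on $\dom f$.
\end{theorem}

\begin{proof}
 Define $F(\cdot,z):=\big(f+\kappa\Omega(\|\cdot-z\|)\big)^{\rm qc}$, which is quasiconvex. Taking $m=1$ in the definition of the envelope gives $F(x,x)\le f(x)$, and the reverse inequality is \eqref{jensen}. Since $\Omega$ is nondecreasing and subadditive, $F(x,z)\le F(x,z')+\kappa\Omega(\|z-z'\|)$ for all $z,z'$. Together with $(c)$, this shows that $F$ is finite on $\dom f\times X$ and proves $(b)$. Relation \eqref{calm} holds with $g_z:=F(\cdot,z)$, and the last assertion is immediate from \eqref{jensen}.
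\end{proof}

\begin{remark}\label{rem:equiv}
 For $e(x,y)=\varepsilon\|x-y\|$, part $(b)$ says that $F(x,\cdot)$ is $\kappa\varepsilon$-Lipschitz. Note also that \eqref{calm} implies \eqref{jensen} with the same constant, because $f(z)=g_z(z)\le\max_ig_z(x_i)$. Thus the best constants in \eqref{jensen}, in $(b)$ and in \eqref{calm} coincide.
\end{remark}

\section{Optimality of the Structure Theorem}\label{sec:04}

\subsection{The Constant}

The constant $3+2\sqrt2$ is best possible, already for the linear modulus.

\begin{theorem}\label{th:sharp}
 For every $L<3+2\sqrt2$, there exist $n\in\mathbb N$, a function $f$ on $\R^n$ that is $e$-quasiconvex with $e(x,y)=\|x-y\|_1$, and points $x_1,\dots,x_{n+1}$ such that $0\in\co\{x_1,\dots,x_{n+1}\}$ and
 $$f(0)>\max_k\{f(x_k)+L\|x_k\|_1\}.$$
\end{theorem}

\begin{proof}
 We write $\|\cdot\|$ for the $\ell_1$-norm and $x^j$ for the coordinates of $x$. Fix $C\ge4$ with $L<C<\kappa$. Since $\sqrt C<1+\sqrt2$, there is $\delta\in\,]0,1[$ with
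 \begin{equation}\label{delta}
  (\sqrt C-1)^2+(1+2C)\delta<2 .
 \end{equation}

 (Step 1: the directions). Put $\mu_k:=C-(k-1)\delta^2$, and let $n$ be the first index with $\mu_n<1$. For $1\le k\le n$, put $s_k:=(1-\delta)^{n-k}$. Define
 $$a_1:=s_1,\quad b_1:=C,\qquad a_k:=\delta s_k,\quad b_k:=\mu_{k-1}-\delta\quad(2\le k\le n).$$
 Then $b_k\ge\mu_k-\delta$, and $0<b_j\le\mu_k$ for $j\ge k$. By induction on $k$,
 \begin{equation}\label{sums}
  \sum_{j\le k}a_j=s_k,\qquad\sum_{j\le k}a_jb_j=s_k\mu_k .
 \end{equation}
 Let $u_1,\dots,u_n$ be the canonical basis of $\R^n$ and $u_{n+1}:=-\sum_{j\le n}a_ju_j$. All these vectors have norm one. Consider the linear function $\Lambda$ and the sublinear function $p$ given by
 $$\Lambda(x):=-\sum_{j\le n}b_jx^j,\qquad p(x):=\max\{\|x\|,\Lambda(x)\}.$$
 Let $\Gamma_k$ be the closed convex cone generated by $u_{k+1},\dots,u_{n+1}$, with $\Gamma_{n+1}:=\{0\}$, and let $E$ be the compact set
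 $$E:=\{u_k+c:~2\le k\le n+1,~c\in\Gamma_k,~p(c)\le C\}.$$

 We claim that $\Lambda(v)<\|v\|$ for all $v=u_k+c\in E$. If $k=n+1$, then $\Lambda(v)=\mu_n<1=\|v\|$. Let $2\le k\le n$ and $\rho:=\|c\|\le C$. There is $\theta\ge0$ with $c^j=-\theta a_j$ for all $j\le k$. By \eqref{sums},
 $$\rho=\theta s_k+\sum_{j>k}|c^j|,\qquad\Lambda(c)=\theta s_k\mu_k-\sum_{j>k}b_jc^j\le\mu_k\rho .$$
 Also $\theta a_k=\delta\theta s_k\le\delta C$, whence $\|v\|\ge\rho+1-2\delta C$. The number $\lambda:=\max\{\Lambda(c),0\}$ satisfies $\lambda\le C$ and $2\sqrt\lambda\le2\sqrt{\mu_k\rho}\le\mu_k+\rho$. Hence, by \eqref{delta} and $C\ge4$,
 \begin{align*}
  \Lambda(v)-\|v\|&\le(\lambda-\mu_k+\delta)-(\rho+1-2\delta C)\\
  &\le(\sqrt\lambda-1)^2-2+(1+2C)\delta<0 .
 \end{align*}
 This proves the claim, and in particular $0\notin E$. By compactness, there is $\eta>0$ such that
 \begin{equation}\label{eta}
  \dist(v,E)\le\eta~\Longrightarrow~p(v)=\|v\|\ge\eta .
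 \end{equation}

 (Step 2: the scales). Let $R>1$ be a large parameter; the objects of Step 1 do not depend on it. Put $r_0:=0$ and, for $1\le k\le n+1$,
 \begin{gather*}
  r_k:=R^k,\qquad x_k:=r_ku_k,\qquad\Delta_k:=\co\{x_k,\dots,x_{n+1}\},\\
  K_k:=\{x\in\Delta_k:~p(x-x_k)\le C(r_k-r_{k-1})\}.
 \end{gather*}
 Then $0\in\Delta_1$, each $K_k$ is compact and convex, and $\|x\|\le(C+1)r_k$ on $K_k$. We show that, for a constant $A$ independent of $R$,
 \begin{equation}\label{near}
  \dist(x/r_k,E)\le A/R,\quad\forall~x\in K_k,~\forall~k\ge2 .
 \end{equation}
 This is clear for $k=n+1$. For $k\le n$, write $x$ as a convex combination $\sum_{j\ge k}\alpha_jx_j$. Then $(x-x_k)/r_k=c-\beta u_k$, where
 $$\beta:=\sum_{j>k}\alpha_j,\qquad c:=\sum_{j>k}\alpha_jR^{j-k}u_j\in\Gamma_k .$$
 Since $c^k\le0$ and $b_k>0$, we have $p(c)\le p(c-\beta u_k)\le C$. Thus $u_k+c\in E$ and $\dist(x/r_k,E)\le\beta$. The vectors $u_2,\dots,u_{n+1}$ are linearly independent and $\|c\|\le C$, so $\sum_{j>k}\alpha_jR^{j-k}$ is bounded by a constant $A$. Hence $R\beta\le A$, and \eqref{near} follows.

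 (Step 3: the function). On $\Delta_1$, define
 $$\varphi_k(x):=\begin{cases}-Cr_k+p(x-x_k)&\text{if }x\in K_k,\\ -Cr_{k-1}+\frac12\dist(x,K_k)&\text{if }x\notin K_k,\end{cases}$$
 $$\chi(x):=\min\{-Cr_k:~x\in\Delta_k\},\qquad h:=\max\big\{\chi,\,\min\{0,\varphi_1,\dots,\varphi_{n+1}\}\big\}.$$
 We have $-Cr_k\le\varphi_k\le-Cr_{k-1}$ on $K_k$ and $\varphi_k>-Cr_{k-1}$ outside $K_k$. It follows that the sublevel sets of $\varphi_k$ are convex, and so are those of $\chi$. Take $R$ so large that $(A+3C+1)/R\le\eta$ and $\tau:=C/(\eta R)\le1/2$. If $\varphi_j(y)<0$, then $\dist(y,K_j)\le2Cr_{j-1}$. Applying \eqref{near}, and then \eqref{eta} to $(y-x)/r_j$, we obtain for $j\ge2$ that
 \begin{equation}\label{far}
  \varphi_j(y)<0,~~\|x\|\le(C+1)r_{j-1}~\Longrightarrow~p(y-x)=\|y-x\|\ge\eta r_j .
 \end{equation}
 The choice $x=y=0$ shows that $\varphi_j(0)\ge0$ for $j\ge2$. Moreover, $\varphi_1(0)=0$ because $p(-x_1)=Cr_1$. Therefore
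 \begin{equation}\label{values}
  h(0)=0,\qquad h(x_k)\le-C\|x_k\|,\quad\forall~k .
 \end{equation}

 (Step 4: $e$-quasiconvexity). Let $x,y\in\Delta_1$ and $z=(1-t)x+ty$. By symmetry, we may assume $0<t\le1/2$. Put $d:=\|x-y\|$ and $M:=\max\{h(x),h(y)\}$. We prove that
 \begin{equation}\label{goal}
  h(z)\le M+\frac{t(1-t)d}{1-\tau}.
 \end{equation}
 As $h\le0$, we may assume $M<0$. Then there are $k,j$ with $\varphi_k(x)\le M$ and $\varphi_j(y)\le M$. Since $\chi$ is quasiconvex, $\chi(z)\le M$, and so $h(z)\le\max\{M,\varphi_k(z)\}$.

 If $M\ge-Cr_{k-1}$, then $-Cr_{k-1}+\frac12\dist(x,K_k)\le M$, whether or not $x\in K_k$. Hence $\varphi_k(z)\le M+td/2$, which gives \eqref{goal}.

 Suppose that $M<-Cr_{k-1}$. Then $x\in K_k$. Also $y\in\Delta_k$ because $\chi(y)\le M$, and $j\ge k$ because $\varphi_j\ge-Cr_j$. If $j=k$, then $\varphi_k(z)\le M$ by quasiconvexity. If $j>k$, then \eqref{far} gives $p(y-x)=d\ge\eta Rr_k$. Let $z_0$ be the point of $[x,z]\cap K_k$ closest to $z$. By sublinearity,
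 $$\varphi_k(z_0)\le\varphi_k(x)+p(z_0-x)\le M+\|z_0-x\| .$$
 If $z_0\ne z$, then $]z_0,z]\subseteq\Delta_k\setminus K_k$, so the inequality defining $K_k$ is an equality at $z_0$. Thus $\varphi_k(z_0)=-Cr_{k-1}$ and $\varphi_k(z)\le\varphi_k(z_0)+\frac12\|z-z_0\|$. In either case, $h(z)\le M+td$. We also have $h(z)-M\le-M\le Cr_k\le\tau d$. Since $\min\{t,\tau\}\le t(1-t)/(1-\tau)$ for $t,\tau\in\,]0,1/2]$, relation \eqref{goal} follows.

 By \eqref{goal}, $f:=(1-\tau)h$ is $e$-quasiconvex with $e(x,y)=\|x-y\|$. For $R$ large we have $(1-\tau)C>L$, and \eqref{values} completes the proof.
\end{proof}

\subsection{The Dini Condition}

The function $\Omega$ is unavoidable in every space of large dimension, including Euclidean ones.

\begin{proposition}\label{pr:dini}
 Let $\omega$ be any modulus, $r>0$, and $\dim X\ge m$. Then there are an $e_\omega$-quasiconvex function $f$, whose domain $\co\{x_1,\dots,x_m\}$ has diameter at most $r$, and a point $z\in\dom f$ such that
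 $$f(z)\ge\max_if(x_i)+\frac18\int_{r/m}^{r}\frac{\omega(s)}{s}\,ds .$$
\end{proposition}

\begin{proof}
 By Auerbach's lemma and the Hahn--Banach theorem, there are $v_1,\dots,v_m\in X$ and $v_1^*,\dots,v_m^*\in X^*$, all of norm one, with $\langle v_i^*,v_j\rangle=\delta_{ij}$. Put $x_i:=\frac r2v_i$ and, on $\co\{x_1,\dots,x_m\}$,
 $$\mu(x):=\max_i\langle v_i^*,x\rangle\in\Big[\frac r{2m},\frac r2\Big],\qquad f(x):=\frac14\int_{\mu(x)}^{r/2}\frac{\omega(s)}{s}\,ds .$$
 Let $x\ne y$ be in $\dom f$, $0<t\le1/2$, $\mu:=\mu(x)$ and $d:=\min\{\mu,\|x-y\|\}$. For an index $i$ attaining $\mu(x)$, we have $\langle v_i^*,x-y\rangle\le d$. Hence $\mu((1-t)x+ty)\ge\mu-td\ge\mu/2$, and
 $$f((1-t)x+ty)-f(x)\le\frac{td}{4}\,\frac{\omega(\mu/2)}{\mu/2}\le\frac{td}{2}\,\frac{\omega(\mu)}{\mu}\le\frac t2\,\omega(d)\le t(1-t)e_\omega(x,y).$$
 Thus $f$ is $e_\omega$-quasiconvex. Finally, $f(x_i)=0$, and the barycenter $z$ satisfies $\mu(z)=r/(2m)$. The estimate follows from $\omega(s/2)\ge\omega(s)/2$.
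\end{proof}

Letting $m\to+\infty$ and using Theorem \ref{th:structure}, we obtain the following characterization.

\begin{corollary}
 Let $X$ be infinite-dimensional and $\omega$ be a modulus. Let $H(r)$ be the supremum of $f(z)-f^{\rm qc}(z)$ over all $e_\omega$-quasiconvex functions $f$ whose domain has diameter at most $r>0$, and over all $z\in\dom f$. Then
 $$\tfrac18\,\Omega(r)\le H(r)\le\kappa\,\Omega(r).$$
 In particular, $H(r)$ is finite if and only if $\omega$ is a Dini modulus.
\end{corollary}

\subsection{Additive Decompositions}

For $e(x,y)=\varepsilon\|x-y\|$, one might hope to take $F(x,z)=g(x)+\ell(z)$ in Theorem \ref{th:structure}, with $g$ quasiconvex and $\ell$ Lipschitz. For $e$-convex functions on the line, this is possible even with $g$ convex \cite{Pales}. In the Euclidean plane it is not, whatever Lipschitz constant is allowed.

\begin{theorem}\label{th:nosum}
 There is a function $f:\R^2\to\R$ that is $e$-convex with $e(x,y)=2\|x-y\|$ and is not the sum of a quasiconvex function and a Lipschitz function.
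\end{theorem}

\begin{proof}
 Define affine functions by $A_0(b):=b$ and $A_k(b):=A_{k-1}(b)+2\cdot3^{k-1}(b-k)$, so that $A_k$ has slope $3^k$. Since $A_k(b)\to-\infty$ for each $b$, the function
 $$f(a,b):=\max_{k\ge0}\{A_k(b)+(-1)^k\sin a\}$$
 is finite. It is $e$-convex, because each term is the sum of an affine and a $1$-Lipschitz function.

 Let $k\ge3$ be odd and $|b-k|\le1/2$. Then $A_j(b)-A_{j-1}(b)$ is at least $2$ for $1\le j<k$ and at most $-2$ for $j>k$. Hence the maximum is attained at $k-1$ or $k$, that is,
 $$f(a,k+3^{1-k}b)-A_k(k)=\max\{b+\sin a,\,3b-\sin a\}=:h(a,b)$$
 whenever $|b|\le3^{k-1}/2$.

 Suppose that $f=g+\ell$ with $g$ quasiconvex and $\ell$ Lipschitz. By the Arzel\`a--Ascoli theorem, $\ell(\cdot,k)-\ell(0,k)$ converges pointwise to a Lipschitz function $\ell_0$ along some sequence of odd $k\to+\infty$. Along this sequence, the quasiconvex functions
 $$(a,b)\mapsto g(a,k+3^{1-k}b)-A_k(k)+\ell(0,k)$$
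 converge pointwise to $h(a,b)-\ell_0(a)$, which is therefore quasiconvex. Its sublevel set at height $\lambda$ is the hypograph of
 $$a\mapsto\min\big\{\lambda+\ell_0(a)-\sin a,~\tfrac13(\lambda+\ell_0(a)+\sin a)\big\},$$
 so this function is concave for every $\lambda$. On a bounded interval, the minimum equals its first entry when $-\lambda$ is large and its second entry when $\lambda$ is large. Hence both $\ell_0-\sin$ and $\ell_0+\sin$ are concave. At the points $a_j:=\pi/2+j\pi$, this gives
 $$\ell_0(a_{j+1})-2\ell_0(a_j)+\ell_0(a_{j-1})\le-4,\quad\forall~j\in\mathbb Z .$$
 Thus $\ell_0(a_{j+1})-\ell_0(a_j)\to-\infty$ as $j\to+\infty$, which is impossible for a Lipschitz function.
\end{proof}

The same obstruction occurs for operators. For a constant $\sigma\ge0$, an operator $T:\R^n\rightrightarrows\R^n$ is {\it $\sigma$-premonotone} \cite{IKS} if $\langle u-v,x-y\rangle\ge-\sigma\|x-y\|$ whenever $u\in T(x)$ and $v\in T(y)$. It is {\it maximal} if no larger graph has this property. The next result gives a negative answer to the question whether every maximal premonotone operator contains a maximal monotone one (see \cite{AIS} for the one-dimensional case).

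\begin{proposition}
 There is a maximal $4$-premonotone operator on $\R^2$, with full domain and bounded range, that contains no maximal monotone operator.
\end{proposition}

\begin{proof}
 Let $\phi(a,b):=5b-\sin a$, and let $T_0(x)$ consist of the vectors $\zeta\nabla\phi(x)$ with $\zeta\in\{-1,1\}$ and $\zeta\phi(x)\ge0$. For $u\in T_0(x)$ and any $y$,
 $$|\phi(y)|\ge|\phi(x)|+\langle u,y-x\rangle-2\|y-x\| .$$
 Adding two such inequalities shows that $T_0$ is $4$-premonotone. By Zorn's lemma, it has a maximal $4$-premonotone extension $T$.

 If $u\in T(x)$, $\|w\|=1$, $t>0$ and $v\in T_0(x+tw)$, then $\langle u-v,w\rangle\le4$. Hence $T$ has bounded range. Letting $t\downarrow0$, we also get $\dist(u,T_0(x))\le4$ whenever $\phi(x)\ne0$.

 Suppose that $S\subseteq T$ is maximal monotone. A maximal monotone operator on $\R^n$ is not locally bounded at any boundary point of its domain \cite{Rock}, so $S$ has full domain. Put $z_j:=(\pi/2+j\pi,(-1)^j/10)$ and choose $(\alpha_j,\beta_j)\in S(z_j)$. Since $\phi(z_j)=-(-1)^j/2$, we have $T_0(z_j)=\{(0,-5(-1)^j)\}$. Thus $|\alpha_j|\le4$ and $(-1)^j\beta_j\le-1$. By monotonicity,
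 $$\pi(\alpha_{j+1}-\alpha_j)\ge\tfrac15(-1)^j(\beta_{j+1}-\beta_j)\ge\tfrac25,\quad\forall~j,$$
 which contradicts $|\alpha_j|\le4$.
\end{proof}

\section{Existence of Equilibria and KKT Points}\label{sec:05}

Theorem \ref{th:main} can be restated as
\begin{equation}\label{irreflexive}
 z\notin\co\{x\in X:~f(x)+\kappa\,\Omega(\|x-z\|)<f(z)\},
\end{equation}
which is the hypothesis needed in fixed point and separation arguments. Let $K_1,\dots,K_N$ be nonempty compact convex subsets of normed spaces, and let $K:=K_1\times\dots\times K_N$. We write $(y,x_{-i})$ for the point obtained from $x\in K$ by replacing $x_i$ with $y$. The following lemma is a standard variant of theorems of Browder \cite{Browder} and of Gale and Mas-Colell \cite{GM}; we include its short proof.

\begin{lemma}\label{lem:GM}
 Let $Q_i:K\rightrightarrows K_i$ be such that $\{x\in K: y\in Q_i(x)\}$ is open in $K$ for all $y\in K_i$, and $x_i\notin\co Q_i(x)$ for all $x\in K$. Then there is $\overline x\in K$ with $Q_i(\overline x)=\emptyset$ for all $i$.
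\end{lemma}

\begin{proof}
 Otherwise, finitely many open sets $\{x: y_l\in Q_{i_l}(x)\}$ cover $K$. Let $\{\psi_l\}$ be a subordinate continuous partition of unity. By Schauder's theorem, the map $x\mapsto\sum_l\psi_l(x)(y_l,x_{-i_l})$ has a fixed point $x\in K$. Then $\sum_{l:\,i_l=i}\psi_l(x)(y_l-x_i)=0$ for every $i$. For some $i$ these weights are not all zero, so $x_i\in\co Q_i(x)$, a contradiction.
\end{proof}

For $N=1$ and $\omega_1\equiv0$, the next theorem is Ky Fan's inequality \cite{Fan}.

\begin{theorem}\label{th:fan}
 For each $i$, let $\omega_i$ be a Dini modulus with integral $\Omega_i$, and let $\phi_i:K\times K_i\to\R$. Suppose that, for all $x\in K$ and $y\in K_i$, the function $\phi_i(\cdot,y)$ is upper semicontinuous, $\phi_i(x,\cdot)$ is $e_{\omega_i}$-quasiconvex, and $\phi_i(x,x_i)\ge0$. Then there is $\overline x\in K$ such that
 $$\phi_i(\overline x,y)+\kappa\,\Omega_i(\|y-\overline x_i\|)\ge0,\quad\forall~y\in K_i,~\forall~i .$$
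\end{theorem}

\begin{proof}
 Put $Q_i(x):=\{y\in K_i:\phi_i(x,y)+\kappa\Omega_i(\|y-x_i\|)<0\}$. The openness condition of Lemma \ref{lem:GM} follows from upper semicontinuity. By \eqref{irreflexive} and $\phi_i(x,x_i)\ge0$, we have $x_i\notin\co Q_i(x)$. The lemma gives the result.
\end{proof}

Taking $\phi_i(x,y):=c_i(y,x_{-i})-c_i(x)$, we obtain equilibria in pure strategies.

\begin{corollary}\label{cor:nash}
 Suppose that each cost $c_i:K\to\R$ is continuous, and is $e_i$-quasiconvex in its $i$-th variable with $e_i(y,y')=\varepsilon_i\|y-y'\|$. Then there is $\overline x\in K$ such that
 $$c_i(\overline x)\le c_i(y,\overline x_{-i})+(3+2\sqrt2)\,\varepsilon_i\|y-\overline x_i\|,\quad\forall~y\in K_i,~\forall~i .$$
\end{corollary}

Thus a switching cost restores equilibrium, and its rate depends only on the player's own error. It is independent of the dimension, of the size of the strategy sets and of the other players. It cannot be omitted: the game on $[0,1]^2$ with $c_1(x)=|x_1-x_2|=-c_2(x)$ satisfies the assumptions and has no Nash equilibrium in pure strategies.

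Finally, we turn to optimality conditions. For a Dini modulus $\omega$ and $f:X\to\R$, let $\partial^*_\omega f(z)$ be the set of all $\xi\in X^*$ such that, for all $x\in X$,
$$\langle\xi,x-z\rangle\ge0~\Longrightarrow~f(x)\ge f(z)-\kappa\,\Omega(\|x-z\|).$$
For $\omega\equiv0$, this is the Greenberg--Pierskalla subdifferential \cite{GP}. We denote by $N_K$ the normal cone of convex analysis.

\begin{theorem}\label{th:kkt}
 Let $\omega$ be a Dini modulus, $f:X\to\R$ be continuous and $e_\omega$-quasiconvex, and $K\subseteq X$ be nonempty, compact and convex. Then there is $\overline x\in K$ with
 \begin{equation}\label{kkt}
  0\in\partial^*_\omega f(\overline x)+N_K(\overline x).
 \end{equation}
 Every such point satisfies $f(\overline x)\le f(x)+\kappa\,\Omega(\|x-\overline x\|)$ for all $x\in K$. Moreover, $\partial^*_\omega f(z)\ne\emptyset$ for every $z\in X$.
\end{theorem}

\begin{proof}
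 Let $P(x):=\{v\in X: f(v)+\kappa\Omega(\|v-x\|)<f(x)\}$. The graph of $P$ is open. By \eqref{irreflexive}, $\Gamma(x):=\bigcup_{\lambda>0}\lambda(\co P(x)-x)$ is an open convex cone, possibly empty, that does not contain $0$. Hence $Q(x):=K\cap(x+\Gamma(x))$ is convex and $x\notin Q(x)$.

 Let $y\in Q(x)$, say $y-x=\lambda(\sum_lt_lv_l-x)$ for a convex combination of points $v_l\in P(x)$. For $x'$ near $x$, the points $v_l':=v_l+(1-1/\lambda)(x'-x)$ lie in $P(x')$, and $y-x'=\lambda(\sum_lt_lv_l'-x')$. Thus $y\in Q(x')$. Lemma \ref{lem:GM} with $N=1$ now provides $\overline x\in K$ with $Q(\overline x)=\emptyset$.

 If $P(\overline x)=\emptyset$, then $0\in\partial^*_\omega f(\overline x)$ and \eqref{kkt} holds. Otherwise, we separate the open convex cone $\Gamma(\overline x)$ from the convex set $K-\overline x$, which contains $0$. This gives $\xi\in X^*$ that is negative on $\Gamma(\overline x)$ and nonnegative on $K-\overline x$. Hence $\xi\in\partial^*_\omega f(\overline x)$ and $-\xi\in N_K(\overline x)$. The second assertion follows from the definitions, and the third by taking $K=\{z\}$.
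\end{proof}

\begin{remark}
 Suppose that $K=\{x\in\R^n: g_i(x)\le0,~i=1,\dots,m\}$, where the $g_i$ are convex, differentiable and satisfy Slater's condition. Then \eqref{kkt} is the KKT system
 $$0\in\partial^*_\omega f(\overline x)+\sum_{i=1}^m\overline u_i\nabla g_i(\overline x),\qquad\overline u_i\ge0,\qquad\overline u_i\,g_i(\overline x)=0 .$$
 Theorem \ref{th:kkt} shows that it is solvable for a nonsmooth $e_\omega$-quasiconvex objective. This complements the sufficient conditions of \cite[Section 5]{AL}, which concern differentiable data and $e$-quasiconvex constraints.
\end{remark}

\section{Conclusions}

Under Dini's condition on the error, every $e$-quasiconvex function on a normed space satisfies a global Jensen-type inequality and is the diagonal of a uniformly continuous family of quasiconvex functions. This makes separation and fixed point methods available for the class, with no dependence on the dimension. The constant $3+2\sqrt2$ and the Dini condition are optimal, and the diagonal representation cannot be made additive. Our extremal examples for the constant use the $\ell_1$-norm; we have not determined the best constant when only Euclidean norms are allowed.

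\end{document}
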